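\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[many]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtcolorbox[auto counter]{myalgorithm}[2][]{breakable,colback=black!2,
  colframe=black!50,colbacktitle=black!7,coltitle=black,boxrule=0.5pt,
  fonttitle=\bfseries,title={Algorithm~\thetcbcounter: #2},#1}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}

\title{Shadow tomography with few surprises}
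\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the $O(\log(m)\log(m/\delta)/\eps^2)$ copy bound for shadow
tomography. Suppose each of the $m$ expectation values comes with a guess, or a
list of well-separated guesses, and that these miss for $K$ of the observables.
Without knowing $K$, our algorithm estimates all $m$ values to within $\pm\eps$ from
\[
 O\!\left(\frac{\log m}{\eps^2}\left(1+\frac{\ell}{\log(2+\log(m)/\ell)}\right)\right)
 \quad\text{copies, where }\ell=\log(2K/\delta).
\]
This never exceeds the earlier bound, and it equals the optimal
$O(\log(m)/\eps^2)$ when $K/\delta\le\polylog(m)$. The idea is to charge a pretty
good measurement only for the information that its first copies leave
undetermined. Its failure probability can then vanish on blocks of
$O(\log(m)/\eps^2)$ copies.

We also show that $m$ can be replaced, in both logarithms of the earlier bound,
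by the sum of the variances of the observables. Both results hold in every
dimension. Neither lowers the worst case over all instances, which remains
$O(\log^2(m)/\eps^2)$ at constant confidence.
\end{abstract}

{\small\noindent\textbf{A.I.\ disclosure.} The results, proofs and text of this
paper were produced by an A.I.\ model.}

\tableofcontents

\section{Introduction}

Most of the numbers an experiment returns are not news. A symmetry forces one
observable to vanish, a simulation has already predicted a second, and a third is
known to sit near one of two values. What we want from the data is the handful of
entries that break the pattern, and we do not know where they are. With classical
data this causes no trouble, since the same samples serve for every statistic.
With quantum data, each check of a doubtful value can spoil the copies for the
checks that follow.

This tension is the subject of \emph{shadow tomography}~\cite{Aar18}. The input
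is a supply of copies of a $d$-dimensional state $\rho$ and a list of observables
$O_1,\dots,O_m$ of norm at most $1$. The task is to report every $\tr(O_i\rho)$
to within $\pm\eps$, with overall failure probability at most $\delta$. Commuting
observables need $O(\log(m/\delta)/\eps^2)$ copies. For general observables, a
line of work based on gentle measurements~\cite{Aar18,AR19,BO24,COPW26} reached
$O(\log(m)\sqrt{\log d}/\eps^3)$ at constant confidence. Grewal, Pelecanos,
Spilecki, Tang and Wright~\cite{GPSTW26} and, independently, Jeronimo, Huang and
Liu~\cite{JHL26} then removed the dimension, proving the bound
\begin{equation}\label{eq:old}
 O\big(\log(m)\log(m/\delta)/\eps^2\big).
\end{equation}

There is one situation in which the classical rate has long been available in
every dimension. If every value is promised to lie clearly above or clearly below
a known threshold, then $O(\log(m/\delta)/\eps^2)$ copies decide all of
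them~\cite{Aar18}. It is natural to ask what happens when a few values violate
the promise. Do a few doubtful observables cost as much as $m$ of them?

\subsection{Results}

We show that they do not.

\begin{definition}
A \emph{forecast} is a list of nonempty sets $V_1,\dots,V_m\subseteq[-1,1]$ such
that distinct points of each $V_i$ are at least $\eps$ apart. An index $i$ is a
\emph{surprise} for $\rho$ if $\tr(O_i\rho)$ is more than $\eps/4$ away from
$V_i$. Let $K(\rho)$ be the number of surprises, or $1$ if there are none.
\end{definition}

For instance, $V_i$ could be $\{0\}$, or a single predicted value, or
$\{-1,0,1\}$. The forecast is given to the algorithm and may be arbitrarily bad.

\begin{theorem}\label{thm:main}
For any observables of norm at most $1$ and any forecast, there is an algorithm
that never uses more copies than \eqref{eq:old} and has the following property.
For every state $\rho$, with probability at least $1-\delta$, it estimates every
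$\tr(O_i\rho)$ to within $\pm\eps$ and stops after
\[
 O\!\left(\frac{\log m}{\eps^2}\left(1+\frac{\ell}{\log(2+\log(m)/\ell)}\right)\right)
 \quad\text{copies, where }\ell=\log\frac{2K(\rho)}{\delta}.
\]
\end{theorem}

At constant confidence, the bound behaves as follows.
\begin{enumerate}
\item For $K\le\polylog(m)$ it is $O(\log(m)/\eps^2)$, at every accuracy. This is
optimal, even for $K=1$ and commuting observables (Appendix~\ref{app:lower}).
\item For $K=m^{o(1)}$ it is $o(\log^2(m)/\eps^2)$. For example,
$K=2^{\sqrt{\log m}}$ gives $O(\log^{3/2}(m)/(\eps^2\log\log m))$.
\item For $K=m$ it is \eqref{eq:old}.
\end{enumerate}
Some lists of observables have few surprises on every state. If
$\sum_i\tr(O_i\rho)^2\le\beta$ for all $\rho$, then the forecast $V_i=\{0\}$ has
at most $16\beta/\eps^2$ surprises. Pairwise anticommuting observables, for
example, have $\beta=1$. Such lists are learned at the classical rate, with no
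promise on the state, whenever $\beta/\eps\le\polylog(m)$.

Our second result replaces both occurrences of $m$ in \eqref{eq:old}.

\begin{theorem}\label{thm:variance}
Let $O_1,\dots,O_m$ be Hermitian matrices of any norm and let $\Lambda\ge2$.
Suppose it is promised that $\Var_\rho(O_i)\le1$ for all $i$ and that
$\sum_i\Var_\rho(O_i)\le\Lambda$. Then
\[
 O\!\left(\frac{\log(\Lambda)\log(\Lambda/\delta)}{\eps^2}\right)
\]
copies suffice to estimate every $\tr(O_i\rho)$ to within $\pm\eps$ with
probability at least $1-\delta$.
\end{theorem}

Taking $\Lambda=m$ recovers \eqref{eq:old}. One can also take any
$\Lambda\ge\max\{2,\|\sum_iO_i^2\|\}$, which may be bounded while $m$ is
arbitrarily large.

The main idea behind Theorem~\ref{thm:main} is a sharper accounting for the
pretty good measurement (PGM). In~\cite{GPSTW26}, its failure on an adversarially
chosen observable is charged to the information carried by the index of that
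observable, which can be $\log m$. We charge only the entropy of the index
\emph{conditioned on the first half of the copies}, which we show is $O(\ell)$.
One PGM on $O(\log(m)/\eps^2)$ copies then fails with probability
$O((\ell/\log m)^{1/3})$ rather than with constant probability.

\paragraph{What we do not prove.}
Both theorems contain \eqref{eq:old} as a special case, but they do not improve
it when $K$ and $\Lambda$ are both polynomial in $m$. Whether
$O(\log(m)/\eps^2)$ copies always suffice remains open. Like the algorithms
of~\cite{GPSTW26,JHL26}, ours come from the minimax theorem and are not claimed
to be efficient.

\paragraph{Related work.}
We build directly on~\cite{GPSTW26}. The PGM with a random number of copies and
the entropy inequality we start from (Fact~\ref{fact:step}) are theirs. The same
kind of measurement, and a bound on its bias, appear in~\cite{JHL26}. The passage
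from average case to worst case goes back to Harrow and Winter~\cite{HW12}. Our
first step, in which a PGM gets all but a few answers right, follows an argument
of Lin and de Wolf~\cite{LdW25}. The rate $O(\log(m)/\eps^2)$ is also known when
$\eps\lesssim1/d$~\cite{PSW25}. Li~\cite{Li26} recently gave a polynomial-time
algorithm with $O(\log^5(m)/\eps^2)$ copies, and we borrow his word ``alarm'' for
a threshold test. The proof of Theorem~\ref{thm:variance} uses two classical
devices, hashing as in~\cite{CCF02} and random Fourier features~\cite{RR07}.
Classical bounds that depend on the variances rather than on the number of
coordinates are studied in~\cite{CK23}.

\section{Background}

This section explains the approach informally. The proofs do not rely on it.

\subsection{The PGM under a promise gap}

Suppose the state is drawn from a known prior and there are no surprises. For
each $i$ separately, $O(\log(m)/\eps^2)$ copies identify the right point of $V_i$
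except with probability $1/m$. The PGM does not depend on $i$, and it is within a
factor of two of optimal for each of these tasks~\cite{BK02}. So it makes $O(1)$
mistakes on average. With $K$ surprises, the same argument gives $O(K)$ mistakes.

If we knew which answers were mistaken, we could apply \eqref{eq:old} to those
alone, at a cost of about $\log^2(K)/\eps^2$. The real problem is therefore to
find a short list that contains every mistake.

\subsection{Where the two logarithms come from}

By minimax, we may let an adversary draw a state $\rho_x$ together with a
mistaken index $i$, and ask for a list that contains $i$. The argument
of~\cite{GPSTW26} shows, roughly, that if the PGM on $t$ copies tends to miss
$i$, then copy number $t+1$ carries new information about $i$. There are at most
$\log m$ nats of such information. So if $t$ is chosen at random from a range of
length $O(\log(m)/\eps^2)$, the miss probability is a small constant. This is the
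first logarithm. Repeating until every index has been served is the second.

\subsection{Can the first copies pay for the index?}

If $t$ ranges from $n$ to $2n$, then only the information gained after copy $n$
is relevant. We claim that little is left to gain. For each $j$, consider an
alarm that rings when the empirical mean of $O_j$ on $n$ copies is far from our
current answer. The alarm for $i$ almost surely rings, and the ringing
probabilities of all $m$ alarms add up to about $K$. Classically, this would
narrow $i$ down to $K$ candidates.

The quantum alarms do not commute, and measuring them jointly is the very problem
we are trying to solve. Fortunately, the entropy bound does not require anyone to
measure them. It follows from one binary test, applied by an observer who already
holds $i$ (Lemma~\ref{lem:fano}).

This also shows where the method stops. If the expectation values are spread
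continuously, then polynomially many alarms may ring, and the conditional entropy
of the index may again be of order $\log m$.

\section{Preliminaries}

Logarithms are natural. Throughout, $m\ge2$, $0<\eps\le1$ and $0<\delta\le1/2$.
We write
\[
 L=\log(2m),\qquad f_i(\rho)=\tr(O_i\rho),
\]
and $\bar O_i$ for the average of $O_i$ over the copies at hand. An \emph{effect}
is a matrix $0\preceq E\preceq I$. We write $D$ for relative entropy and
$\kl(u\|v)$ for the relative entropy between coins of biases $u$ and $v$.
Pinsker's inequality reads $\kl(u\|v)\ge2(u-v)^2$.

Let $c$ be a finite random variable, and suppose a system $A$ is in state
$\omega_c$. With $\omega=\E_c\omega_c$, define
\[
 I(c:A)=\E_cD(\omega_c\|\omega),\qquad H(c\,|\,A)=H(c)-I(c:A).
\]
We use the standard bounds $0\le I(c:A)\le H(c)$.

\subsection{Two pretty good measurements}

Let $\{p_x,\rho_x\}$ be a finite ensemble. For a distribution $q$ on its labels,
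put $S(q,t)=\sum_xq_x\rho_x^{\otimes t}$, and abbreviate $S=S(p,t)$. On the
support of $S$, the \emph{standard} and \emph{integral} PGMs on $t$ copies have
elements
\[
 S^{-1/2}\,p_y\rho_y^{\otimes t}\,S^{-1/2}
 \qquad\text{and}\qquad
 \int_0^\infty(S+u)^{-1}\,p_y\rho_y^{\otimes t}\,(S+u)^{-1}\,du,
\]
respectively. Both are completed arbitrarily off the support. Adding up the
elements of the standard PGM over a class of labels gives the PGM of the
coarse-grained ensemble. The theorem of Barnum and Knill therefore takes the
following form.

\begin{fact}[\cite{BK02}]\label{fact:bk}
Let $z$ be any function of the label, let $x\sim p$, and let $y$ be the outcome
of the standard PGM on $\rho_x^{\otimes t}$. Then $\Pr[z(y)\ne z(x)]$ is at most
twice the error probability of any measurement that guesses $z(x)$ from
$\rho_x^{\otimes t}$.
\end{fact}

The next fact combines the recovery inequality and the one-step information bound
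of~\cite[Section 4]{GPSTW26}, in the case of one auxiliary Bernoulli register.

\begin{fact}[\cite{GPSTW26}]\label{fact:step}
Let $t\ge1$, and let $P_t(x,y)$ be the probability that the integral PGM for the
prior $p$ returns $y$ on $\rho_x^{\otimes t}$. For every effect $E$ and every $q$
supported within the support of $p$,
\begin{multline*}
 \sum_xq_x\,\kl\Big(\tr(E\rho_x)\,\Big\|\,\sum_yP_t(x,y)\tr(E\rho_y)\Big)\\
 \le D\big(S(q,t+1)\,\|\,S(p,t+1)\big)-D\big(S(q,t)\,\|\,S(p,t)\big)
 +\log\frac{t+2}{t+1}.
\end{multline*}
\end{fact}

Following~\cite{GPSTW26}, let $\calA_T$ be the measurement that draws $t$
uniformly from $\{T,\dots,2T-1\}$ and applies the integral PGM to $t$ copies. We
regard it as a single POVM on $2T$ copies.

\subsection{Minimax}

\begin{lemma}\label{lem:minimax}
Fix a number of copies and a finite set of outcomes. Let
$(\mathcal L_\theta)_{\theta\in\Theta}$ be continuous convex functions of the
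POVM. Suppose that for every finitely supported distribution on $\Theta$, some
POVM has $\E_\theta\mathcal L_\theta\le\eta$. Then a single POVM has
$\mathcal L_\theta\le\eta$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The POVMs form a compact convex set. For finite $\Theta$, the claim is Sion's
theorem~\cite{Sio58}. Hence the closed sets $\{\mathcal L_\theta\le\eta\}$ have
the finite intersection property, and by compactness they have a common point.
\end{proof}

\section{Shadow tomography with few surprises}

We first assume that a bound on the number of surprises is known, and remove this
assumption in Section~\ref{sec:unknown}.

\begin{problem}\label{prob:promise}
Given observables of norm at most $1$, a forecast, an integer $K\ge1$, and copies
of a state with $K(\rho)\le K$, estimate every $f_i(\rho)$ to within $\pm\eps/2$
with probability at least $1-\delta/2$.
\end{problem}

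\begin{proposition}\label{prop:promise}
Problem~\ref{prob:promise} can be solved with $O(N(K)L/\eps^2)$ copies, where
\[
 N(K)=1+\frac{\ell}{\log(2+L/\ell)},\qquad \ell=\log(2K/\delta).
\]
\end{proposition}

Given a vector $a\in[-1,1]^m$ of tentative answers, call $i$ \emph{suspect} if
$|f_i(\rho)-a_i|>\eps/4$ and \emph{wrong} if $|f_i(\rho)-a_i|>\eps/2$. The
algorithm is built from two measurements.

\begin{lemma}[First pass]\label{lem:first}
There is a measurement on $O(L/\eps^2)$ copies that returns $a\in\prod_iV_i$ such
that, whenever $K(\rho)\le K$, the expected number of suspect indices is at most
$5K$.
\end{lemma}

\begin{lemma}[Short list]\label{lem:list}
Fix $a\in[-1,1]^m$, an integer $K'\ge1$ and $0<\eta\le1/2$. There is a
measurement on
\[
 O\!\left(\frac{L+\eta^{-3}\log(2K')}{\eps^2}\right)
\]
copies that always returns a set $J\subseteq[m]$ of size at most $K'$, with the
following guarantee. If $\rho$ has at most $K'$ suspect indices, then
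$\Pr[i\notin J]\le\eta$ for every wrong index $i$.
\end{lemma}

Lemma~\ref{lem:list} is the heart of the paper. The point is that $\eta^{-3}$
multiplies $\log(2K')$ and not $L$.

\begin{myalgorithm}[label={alg:main}]{Forecast, list and repair}
Set $K'=\lceil30K/\delta\rceil$, $\eta=\frac18(\ell/L)^{1/3}$ and
$R=\big\lceil6\log(6K'/\delta)/\log(2+L/\ell)\big\rceil$. Use fresh copies for
each measurement.
\begin{enumerate}
\item Obtain tentative answers $a$ from Lemma~\ref{lem:first}.
\item Run the measurement of Lemma~\ref{lem:list} $R$ times. Let $J^*$ be the set
of indices that appear in at least half of the lists.
\item Estimate the observables in $J^*$ by the algorithm behind \eqref{eq:old},
with accuracy $\eps/2$ and failure probability $\delta/6$. Report these estimates
on $J^*$ and $a_i$ elsewhere.
\end{enumerate}
\end{myalgorithm}

\begin{proof}[Proof of Proposition~\ref{prop:promise}, assuming the two lemmas]
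If $\ell>L$, then $N(K)=\Theta(\ell)$ and \eqref{eq:old} already gives
$O(L\ell/\eps^2)$ copies. So assume $\ell\le L$ and run Algorithm~\ref{alg:main}.

By Markov's inequality, the first step leaves more than $K'$ suspect indices with
probability at most $\delta/6$. Condition on an $a$ with at most $K'$ of them. A
wrong index lies outside $J^*$ only if more than half of the lists miss it, which
has probability at most $2^R\eta^{R/2}=(4\eta)^{R/2}$. Since
\[
 (4\eta)^{-3}=8L/\ell\ge2+L/\ell,
\]
our choice of $R$ makes this at most $\delta/(6K')$. There are at most $K'$ wrong
indices, so $J^*$ contains them all except with probability $\delta/6$. The last
step also fails with probability at most $\delta/6$. If nothing fails, every
answer is within $\eps/2$.

It remains to count copies. We have $\log(6K'/\delta)=O(\ell)$ and
$\eta^{-3}=512L/\ell$. So each list costs $O(L/\eps^2)$ copies, and $R=O(N(K))$.
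The $R$ lists have at most $RK'$ entries in total, so $|J^*|\le2K'$ and the last
step costs $O(\ell^2/\eps^2)$. Finally, $\log(2+u)\le2u$ for $u\ge1$, which gives
$\ell^2\le2L\ell/\log(2+L/\ell)\le2LN(K)$.
\end{proof}

\subsection{Alarms}

For $r>0$, the \emph{alarm of radius $r$ about $a_i$} on $n$ copies is the
spectral projector of $\bar O_i$ onto $\{u:|u-a_i|>r\}$. On $\rho^{\otimes n}$,
the outcome of measuring $\bar O_i$ is an average of $n$ independent variables in
$[-1,1]$ with mean $f_i(\rho)$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
 \Pr\big[\,|\bar O_i-f_i(\rho)|\ge s\,\big]\le2e^{-ns^2/2}.
\end{equation}
Let $\Pi_i^{(n)}$ be the alarm of radius $3\eps/8$ about $a_i$, and let
$\beta_n=2e^{-n\eps^2/128}$. Taking $s=\eps/8$ gives
\begin{equation}\label{eq:alarm}
 \tr\big(\Pi_i^{(n)}\rho^{\otimes n}\big)\le\beta_n\ \text{ if $i$ is not suspect},
 \qquad
 \tr\big(\Pi_i^{(n)}\rho^{\otimes n}\big)\ge1-\beta_n\ \text{ if $i$ is wrong}.
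\end{equation}

\subsection{Proof of Lemma~\ref{lem:list}}

Let $k=\lceil128\eps^{-2}\log(8/\eta)\rceil$, and let $T$ be the least integer
with
\[
 T\ge8\eta^{-2}\log(12K')\qquad\text{and}\qquad kT\ge128L/\eps^2.
\]
Then $\beta_k\le\eta/4$ and $\beta_{kT}\le1/m$. We use $2kT$ copies, which is
within the stated bound because $\log(8/\eta)=O(1/\eta)$.

Let $\Theta$ be the set of pairs $(\rho,i)$ such that $\rho$ has at most $K'$
suspect indices and $i$ is wrong for $\rho$. The loss $\Pr[i\notin J]$ is linear
in the POVM. By Lemma~\ref{lem:minimax}, it suffices to handle a finitely
supported random pair $(\rho_x,i)$ from $\Theta$.

Let $p$ be the law of $x$ and put $\sigma_x=\rho_x^{\otimes k}$. Apply $\calA_T$
for the ensemble $\{p_x,\sigma_x\}$, obtain a label $y$, and return
\[
 J=\{j:\ j\text{ is suspect for }\rho_y\}.
\]
Every state in the ensemble has at most $K'$ suspect indices, so $|J|\le K'$. We
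bound the probability of missing $i$ in three steps.

\paragraph{Ingredient 1.}
The bias of the PGM is controlled by a conditional entropy.

\begin{lemma}\label{lem:equiv}
Let $x$ and $c$ be jointly distributed finite random variables, let $p$ be the
law of $x$, and let $E_c$ be effects. Let $y$ be the outcome of $\calA_T$, for
the ensemble $\{p_x,\sigma_x\}$, on copies of $\sigma_x$. Write $A^t$ for a
system in state $\sigma_x^{\otimes t}$. Then
\[
 \E_{x,c}\Big(\tr(E_c\sigma_x)-\E_{y|x}\tr(E_c\sigma_y)\Big)^2
 \le\frac{H(c\,|\,A^T)+\log2}{2T}.
\]
\end{lemma}

We apply this with $c=i$ and $E_i=\Pi_i^{(k)}$.

\paragraph{Ingredient 2.}
That entropy is small when few alarms ring. The next lemma is a quantum form of
Fano's inequality for list decoding. The effects in it need not be jointly
measurable.

\begin{lemma}\label{lem:fano}
Let $i$ be a random element of $[m]$, let $A$ be in state $\omega_i$, and let
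$\omega=\E_i\omega_i$. Suppose effects $\Pi_1,\dots,\Pi_m$ satisfy
\[
 \E_i\tr(\Pi_i\omega_i)\ge1-\beta\qquad\text{and}\qquad
 \sum_{j=1}^m\tr(\Pi_j\omega)\le B,
\]
where $B\ge1$. Then $H(i\,|\,A)\le\log(2B)+\beta\log m$.
\end{lemma}

Take $A=A^T$, which consists of $kT$ copies of $\rho_x$, and
$\Pi_j=\Pi_j^{(kT)}$. By \eqref{eq:alarm}, the hypotheses hold with $\beta=1/m$
and $B=K'+1$. Since $\log(m)/m\le1/e$,
\[
 H(i\,|\,A^T)+\log2\le\log\big(4e^{1/e}(K'+1)\big)\le\log(12K').
\]
Lemma~\ref{lem:equiv} and Cauchy--Schwarz now give
\begin{equation}\label{eq:gap}
 \E_{x,i}\Big[\tr(E_i\sigma_x)-\E_{y|x}\tr(E_i\sigma_y)\Big]
 \le\sqrt{\frac{\log(12K')}{2T}}\le\frac\eta4.
\end{equation}

\paragraph{Ingredient 3.}
A small bias forces a small miss probability, because the true value
$\tr(E_i\sigma_x)$ is nearly as large as it can be. Let
$\mu=\Pr[i\notin J]$. The index $i$ is wrong for $\rho_x$, so
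$\tr(E_i\sigma_x)\ge1-\beta_k$. If $i\notin J$, then $i$ is not suspect for
$\rho_y$, so $\tr(E_i\sigma_y)\le\beta_k$. In any case $\tr(E_i\sigma_y)\le1$.
The left side of \eqref{eq:gap} is therefore at least
\[
 (1-\beta_k)-\big(\mu\beta_k+1-\mu\big)=\mu(1-\beta_k)-\beta_k.
\]
As $\beta_k\le\eta/4$, we conclude that $\mu\le(\eta/2)/(1-\eta/4)\le\eta$. \qed

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
For each value of $c$, let $q_c$ be the conditional law of $x$. Form $S(q,t)$
from the states $\sigma_x$. Since $\E_cS(q_c,t)=S(p,t)$, we have
\[
 \E_cD\big(S(q_c,t)\,\|\,S(p,t)\big)=I(c:A^t).
\]
Apply Fact~\ref{fact:step} with $q=q_c$ and $E=E_c$, average over $c$, and use
Pinsker's inequality. This gives
\[
 2\E_{x,c}\Big(\tr(E_c\sigma_x)-\sum_yP_t(x,y)\tr(E_c\sigma_y)\Big)^2
 \le I(c:A^{t+1})-I(c:A^t)+\log\frac{t+2}{t+1}.
\]
Summed over $t=T,\dots,2T-1$, the right side is
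\[
 I(c:A^{2T})-I(c:A^T)+\log\frac{2T+1}{T+1}
 \le H(c)-I(c:A^T)+\log2=H(c\,|\,A^T)+\log2.
\]
The outcome law of $\calA_T$ is the average of the $P_t(x,\cdot)$. Divide by $2T$
and use convexity of the square.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Compare the states $\Omega=\E_i|i\rangle\langle i|\otimes\omega_i$ and
$\Omega'=(I/m)\otimes\omega$. Expanding block by block,
\[
 D(\Omega\|\Omega')=\log m-H(i)+I(i:A)=\log m-H(i\,|\,A).
\]
The effect $\sum_j|j\rangle\langle j|\otimes\Pi_j$ accepts $\Omega$ with
probability $\alpha\ge1-\beta$ and accepts $\Omega'$ with probability
$\alpha'\le B/m$. By data processing,
\[
 \log m-H(i\,|\,A)\ge\kl(\alpha\|\alpha')
 \ge\alpha\log\frac1{\alpha'}-\log2\ge\alpha\log\frac mB-\log2.
\]
Hence $H(i\,|\,A)\le\log2+\alpha\log B+(1-\alpha)\log m$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Use $n=\lceil32L/\eps^2\rceil$ copies. The set $\prod_iV_i$ is finite, and the
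expected number of suspect indices is linear in the POVM. By
Lemma~\ref{lem:minimax}, we may assume that $\rho=\rho_x$ is drawn from a known
finite ensemble of states with at most $K$ surprises each.

Let $z_i(x)$ be the point of $V_i$ nearest to $f_i(\rho_x)$, with ties broken by
a fixed rule. Let $s_i$ be the probability that $i$ is a surprise for $\rho_x$,
so that $\sum_is_i\le K$. One way to guess $z_i(x)$ is to measure $\bar O_i$ and
round the outcome to $V_i$. If $i$ is not a surprise and the outcome is less than
$\eps/4$ from $f_i(\rho_x)$, then it is less than $\eps/2$ from $z_i(x)$, and the
guess is right. By \eqref{eq:hoeffding}, this strategy errs with probability at
most $s_i+1/m$.

Now apply the standard PGM, obtain $y$, and return $a_i=z_i(y)$. An index can be
suspect only if it is a surprise or $z_i(y)\ne z_i(x)$. By Fact~\ref{fact:bk},
the expected number of suspect indices is at most
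\[
 \sum_i\big(s_i+2(s_i+1/m)\big)\le3K+2\le5K. \qedhere
\]
\end{proof}

\subsection{Removing the promise}\label{sec:unknown}

To dispense with knowing $K$, we try increasing values and check each result. The
check is a version of the quantum OR lemma~\cite{HLM17,BO24}, whose short proof
we include.

\begin{lemma}\label{lem:check}
Given a vector $a$ and $0<\tau<1$, there is a test on $O(\log(2m/\tau)/\eps^2)$
copies with the following behavior, except with probability $\tau$. It accepts if
$\max_i|f_i(\rho)-a_i|\le\eps/2$, and it rejects if
$\max_i|f_i(\rho)-a_i|>\eps$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the alarm of radius $3\eps/4$ about $a_i$. Take $n$ large enough
that $\beta:=2e^{-n\eps^2/32}\le\tau^2/(4m)$, and put $\sigma=\rho^{\otimes n}$.
The test accepts on the spectral projector $Q$ of $W=\sum_i\Pi_i$ onto
$[0,\tau/4]$.

In the first case, $\tr(W\sigma)\le m\beta$ by \eqref{eq:hoeffding}. By Markov's
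inequality, the test rejects with probability at most $4m\beta/\tau\le\tau$.

In the second case, $\tr(\Pi_i\sigma)\ge1-\beta$ for some $i$. Moreover,
$\|Q\Pi_i\|^2=\|Q\Pi_iQ\|\le\|QWQ\|\le\tau/4$. Therefore
\[
 \sqrt{\tr(Q\sigma)}\le\|Q\Pi_i\sigma^{1/2}\|_2+\|(I-\Pi_i)\sigma^{1/2}\|_2
 \le\sqrt\tau/2+\sqrt\beta\le\sqrt\tau. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $N$ is increasing. Since $\log(2/\delta)\ge1$ and
$\log(2+L)\le2L$, its definition gives
\begin{equation}\label{eq:N}
 \log(2/\delta)\le2LN(1),\qquad
 N(m)\le1+\frac{\log(2m/\delta)}{\log2}=O(LN(1)).
\end{equation}
For $j\ge0$, let $K_j$ be the largest integer $K\le m$ with $N(K)\le2^jN(1)$. Let
$j_{\max}$ be the first $j$ with $K_j=m$. By \eqref{eq:N},
$j_{\max}=O(\log(2L))$.

In round $j=0,\dots,j_{\max}$, run the algorithm of
Proposition~\ref{prop:promise} with $K=K_j$. Check its output by
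Lemma~\ref{lem:check} with $\tau=\delta/(2j_{\max}+2)$. Return the first output
that is accepted, or the last output if none is. The number of copies used by
Proposition~\ref{prop:promise} is bounded whether or not its promise holds. By
\eqref{eq:N}, each check costs $O(LN(1)/\eps^2)$. So rounds $0$ through $j$
together cost $O(2^jN(1)L/\eps^2)$. For $j=j_{\max}$ this is $O(N(m)L/\eps^2)$,
which is within \eqref{eq:old}.

Let $j^*$ be the least $j$ with $N(K(\rho))\le2^jN(1)$. Then
$K_{j^*}\ge K(\rho)$ and $2^{j^*}N(1)\le2N(K(\rho))$. Except with probability
$\delta/2$, no check errs. Except with a further probability $\delta/2$, round
$j^*$ produces an $\eps/2$-accurate output if it is reached. When both hold, the
algorithm stops by round $j^*$ with an $\eps$-accurate output, having used
$O(N(K(\rho))L/\eps^2)$ copies.
\end{proof}

\section{Shadow tomography with small total variance}

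We now prove Theorem~\ref{thm:variance}. Let $\calS$ be the set of states that
satisfy its promise, and let $M=\lceil\Lambda^2\rceil$. The plan is to hash the
observables into $M$ buckets and to treat each bucket as one vector-valued
observable. For $h:[m]\to[M]$, $b\in[M]$ and $u\in\mathbb R^m$, put
\[
 \|u\|_{h,b}=\Big(\sum_{j:\,h(j)=b}u_j^2\Big)^{1/2}.
\]
Below, $h$ is a uniformly random function. It appears only in the analysis.

\begin{lemma}\label{lem:bucket}
There is a measurement on $O(\log(\Lambda)/\eps^2)$ copies whose output
$a\in\mathbb R^m$ satisfies, for every $\rho\in\calS$,
\begin{equation}\label{eq:bucket}
 \E_h\max_{b\in[M]}\Pr_a\big[\,\|a-f(\rho)\|_{h,b}>2\eps\,\big]\le1/8.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:variance}, assuming Lemma~\ref{lem:bucket}]
Run this measurement an odd number $R\ge2\log_2(M/\delta)$ of times and return
the coordinatewise median. Fix $\rho\in\calS$. By \eqref{eq:bucket}, there is an
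$h$ for which each run fails on each bucket with probability at most $1/8$. For a
given bucket, at least half of the runs fail with probability at most
$2^R8^{-R/2}\le\delta/M$. If this happens for no bucket, then in every coordinate
a majority of the runs are within $2\eps$, and so is the median. Replacing $\eps$
by $\eps/2$ completes the proof.
\end{proof}

To prove the lemma, we need to know that the buckets are lightly loaded.

\begin{lemma}\label{lem:load}
If $v\in[0,1]^m$ and $\sum_jv_j\le\Lambda$, then
$\E_h\max_b\sum_{j:\,h(j)=b}v_j\le2$.
\end{lemma}

\begin{proof}
Let $Z$ be the largest load, and let $W$ be the sum of $v_jv_{j'}$ over ordered
pairs $j\ne j'$ with $h(j)=h(j')$. Then $\E W\le\Lambda^2/M\le1$. Expanding the
square of the largest load gives $Z^2\le Z+W$. Thus $(\E Z)^2\le\E Z+1$, and so
$\E Z\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bucket}]
Take as outcomes the points of the grid $(\eps/\sqrt m)\mathbb Z^m$ with
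$|a_j|\le\|O_j\|+1$ for all $j$. This set is finite, and the left side of
\eqref{eq:bucket} is convex and continuous in the POVM. By
Lemma~\ref{lem:minimax}, we may assume that $\rho=\rho_x$ is drawn from a known
finite ensemble in $\calS$.

Let $k=\lceil100/\eps^2\rceil$, $T=\lceil10^4\log(2M)\rceil$ and
$\sigma_x=\rho_x^{\otimes k}$. Apply $\calA_T$ for $\{p_x,\sigma_x\}$, obtain
$y$, and return $f(\rho_y)$ rounded to the grid. Rounding moves the vector by at
most $\eps/2$ in Euclidean norm. It therefore suffices to show
$\E_{x,h}\mu(x,h)\le1/8$, where
\[
 \mu(x,h)=\max_b\Pr_{y|x}\big[\,\|f(\rho_y)-f(\rho_x)\|_{h,b}>\eps\,\big].
\]
Let $b=b(x,h)$ attain this maximum.

\emph{Random features.}
Let $g$ be a standard Gaussian vector in $\mathbb R^m$, independent of everything
else. On $k$ copies, define $G=\eps^{-1}\sum_{j:\,h(j)=b}g_j\bar O_j$. For each
label $w$ of the ensemble, put
\[
 u_w=\exp\big(\mathrm i\tr(G\sigma_w)\big),\qquad
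 \phi_w=\tr\big(e^{\mathrm iG}\sigma_w\big).
\]
The Gaussian characteristic function gives
$\E_g\overline{u_x}u_y=\exp\big(-\|f(\rho_y)-f(\rho_x)\|_{h,b}^2/(2\eps^2)\big)$.
Since $|u_x|=1$, we obtain, for fixed $x$ and $h$,
\begin{align}
 (1-e^{-1/2})\,\mu(x,h)
 &\le\E_g\Big(1-\overline{u_x}\E_{y|x}u_y\Big)
 \le\E_g\Big|u_x-\E_{y|x}u_y\Big|\notag\\
 &\le\E_g|u_x-\phi_x|+\E_g\E_{y|x}|u_y-\phi_y|
   +\E_g\Big|\phi_x-\E_{y|x}\phi_y\Big|.\label{eq:three}
\end{align}

\emph{The first two terms.}
A real random variable $X$ of mean zero satisfies
$|\E e^{\mathrm iX}-1|\le\E X^2/2$. Hence
\[
 \E_g|u_w-\phi_w|\le\frac12\E_g\Var_{\sigma_w}(G)
 =\frac1{2k\eps^2}\sum_{j:\,h(j)=b}\Var_{\rho_w}(O_j).
\]
For fixed $x$, the vectors $(\Var_{\rho_x}(O_j))_j$ and
$(\E_{y|x}\Var_{\rho_y}(O_j))_j$ do not depend on $h$, and both satisfy the
hypotheses of Lemma~\ref{lem:load}. After averaging over $h$, each of the first
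two terms of \eqref{eq:three} is thus at most $1/(k\eps^2)\le0.01$.

\emph{The last term.}
Fix $h$ and $g$. Then $G$ depends on $x$ only through $c=b(x,h)$, and
$H(c\,|\,A^T)\le\log M$. Apply Lemma~\ref{lem:equiv} twice, once with the effects
$(I+\cos G)/2$ and once with $(I+\sin G)/2$. Adding the results gives
\[
 \E_x\Big|\phi_x-\E_{y|x}\phi_y\Big|^2\le\frac{4\log(2M)}T\le0.02^2.
\]
So the last term of \eqref{eq:three} averages to at most $0.02$.

Altogether, $\E_{x,h}\mu(x,h)\le0.04/(1-e^{-1/2})<1/8$. The measurement uses
$2kT=O(\log(\Lambda)/\eps^2)$ copies.
\end{proof}

\appendix

\section{One surprise already costs $\log(m)/\eps^2$}\label{app:lower}

For completeness, we recall the standard classical lower bound in our setting.
Let $\eps\le1/3$ and $m\ge16$. Take $O_i=Z_i$ on $m$ qubits, with the forecast
$V_i=\{0\}$. The state $\rho_j=(I+3\eps Z_j)/2^m$ has exactly one surprise, and
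estimates accurate to within $\eps$ identify $j$.

Suppose an algorithm, with probability at least $1/2$ on each $\rho_j$, returns
such estimates after at most $n$ copies. Stop it after $n$ copies, and let $j$ be
uniform. Since $D(\rho_j\|I/2^m)\le9\eps^2$, these copies carry at most
$9n\eps^2$ nats about $j$. Fano's inequality gives
\[
 9n\eps^2\ge\tfrac12\log m-\log2\ge\tfrac14\log m.
\]
Thus Theorem~\ref{thm:main} is optimal up to a constant factor when
$K/\delta\le\polylog(m)$.

\end{document}
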